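# AUDITING BEST-OF-k SELECTION WITH SEVERAL JUDGES: MINIMAX LABEL COMPLEXITY OF ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best-of-k systems often rank responses by a combination of judges, and both the combination and k must be validated against trusted labels. The label cost of this audit is known for one judge. We study ensembles of a fixed number $d$ of judges, with iid candidates, a known score law, adaptive queries at chosen scores, and small error $\varepsilon$ and failure probability $\delta$. For weighted averages of tie-free scores, let $R$ be the expected number of *records* among $L$ candidates: those that beat all their predecessors under some weights. Labeling only records estimates quality for all weights and all $k\le L$ with $O(\varepsilon^{-2}R\log(R/\delta))$ labels. This rate is minimax for every such score law when $d\le3$, and for every log-concave score density in any dimension. With four judges and a general law, it can be polynomially suboptimal. The count $R$ has order $(\log L)^{(d+1)/2}$ for nondegenerate Gaussian scores and can equal $L$ for two judges. For log-concave scores and large $R$, choosing a near-optimal ensemble and budget costs $\Theta(\varepsilon^{-2}R\log(1/\delta))$. Finally, we determine the minimax cost of auditing all monotone ensembles of independent continuous scores. Its dependence on accuracy is $\varepsilon^{-2}\log^{3/2}(1/\varepsilon)$ for two judges and $\varepsilon^{-d}$ for $d\ge3$.

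## 1 INTRODUCTION

Selecting the highest-scoring of $k$ responses exploits a judge's mistakes along with its knowledge, so quality can fall as $k$ grows (Gao et al., 2023). A common defense is to combine several judges, for example through a weighted average or a minimum (Coste et al., 2024; Saad-Falcon et al., 2025). The designer must then choose both a combination and a candidate budget. Only trusted labels, such as verified correctness, show whether these choices are good.

For a single judge, few labels suffice. Anonymous (2026) shows that estimating quality at every $k\le L$ costs $\Theta(\varepsilon^{-2}\log L\,[\log\log L+\log(1/\delta)])$ labels. That analysis rests on a ranking fixed before the audit. Its guarantee does not cover a designer who uses the labels to tune the ranking.

Changing the weights changes which responses can win. If two judges agree, all weights select the same response. If their scores lie on a quarter circle, every response wins under some weights. The number of judges therefore cannot determine the cost. We ask: *How many trusted labels does it take to audit, or to tune, an ensemble of judges, and which property of the judges determines that number?*

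### 1.1 CONTRIBUTIONS

The minimax results use the score oracle of Section 2.2 and small $\varepsilon,\delta$. Their constants depend on $d$.

**Minimax label complexity.** For weighted averages of tie-free scores, the cost is

$$\Theta\big(\varepsilon^{-2}R\log(R/\delta)\big)\tag{1}$$

whenever $d\le3$ or the scores have a log-concave density. This holds at each individual score law, and $R$ can be computed without labels. A four-judge example shows that the restriction cannot be dropped.

**An explicit audit.** The upper bound labels the records of independent pools. It needs no importance weights and holds for arbitrary dependence within a pool.

**The cost of choosing.** For log-concave scores and large $R$, finding near-optimal weights and a budget is cheaper than (1) by exactly the $\log R$ term. For one judge and large $L$, choosing $k$ costs $\Theta(\varepsilon^{-2}\log L\log(1/\delta))$.

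**All monotone ensembles.** For independent continuous scores, we give matching bounds for this nonparametric class, jointly in $L$, $\varepsilon$, and $\delta$. The cost remains polylogarithmic in $L$.

### 1.2 RELATED WORK

**Quality curves for one judge.** Besides Anonymous (2026), Fitas (2026) determines the minimax squared error in terms of labels and generations. Liu et al. (2026) find the optimal variance of unbiased estimators and also share labels between two fixed scorers. Sarkar & Baichoo (2026) attain the single-judge rate by labeling score records, and our algorithm extends that record audit. These minimax results all concern one ranking.

**Ensembles and shared sampling.** Afrin & Shihab (2026) study reward hacking for evaluator ensembles. Cieślak & Łubiński (2026) note that the possible winners under rescalings of two scores form an upper convex hull or a Pareto set. Our upper bound has the form familiar from sensitivity sampling (Langberg & Schulman, 2010), with $R$ in the role of total sensitivity. We know of no earlier matching label bounds for a continuum of ensembles.

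**Geometry and empirical processes.** Our use of disjoint caps follows Bárány & Larman (1988). Pafis (2026) proves cap covering theorems for log-concave measures. Lemma B.3 is a variant suited to restricted directions and many scales at once. For general measures, the classical comparison between depth and random hulls can fail at a fixed sample size (Bárány et al., 2019), so we sum over scales. The three-judge proof adapts the idea of shallow cuttings (Matoušek, 1992). The exponent $3/2$ comes from the up-right matching theorem (Shor, 1986; Rhee & Talagrand, 1988; Leighton & Shor, 1989).

## 2 ENSEMBLES AND AUDIT OBJECTIVES

### 2.1 Scores, ensembles, and selected-response quality

A response has a score vector $Z\in\mathbb R^d$ with law $P$ and an outcome $Y\in[0,1]$. Write $\mu(z)=\mathbb E[Y\mid Z=z]$ and $\nu(A)=\int_A\mu\,dP$. An *ensemble* is a Borel function $f:\mathbb R^d\to\mathbb R$. Among $k$ iid responses it selects the first that maximizes $f$. The expected outcome of that response is

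$$\theta(f,k)=\int a_{f,k}\,\mu\,dP,$$

where the selection density $a_{f,k}$ is a nondecreasing function of $f$, bounded by $k$. We write $a_{f,k}(S)=\int_Sa_{f,k}\,dP$.

The class $\mathcal F_{\rm lin}$ consists of the maps $z\mapsto w\cdot z$ with $w$ in the probability simplex $W$. For this class we always assume that $P$ is *tie-free*: $w\cdot Z$ has no atoms for any $w\in W$. The class $\mathcal F_{\rm mon}$ consists of all coordinatewise nondecreasing ensembles.

Since $\theta(f,k)=\int_0^k\nu(\{a_{f,k}>s\})\,ds$, estimates of $\nu$ on the upper level sets $A$ of $f$ give estimates of quality. Integrating their errors shows that

$$|\widehat\nu(A)-\nu(A)|\le\eta\,[P(A)+1/L]\ \text{ for all such }A\quad\Longrightarrow\quad\max_{k\le L}|\widehat\theta(f,k)-\theta(f,k)|\le2\eta.\tag{2}$$

### 2.2 Query access and minimax label cost

The auditor knows $P$. A query to the *score oracle* names a vector $z$ and returns an independent draw of $Y$ given $Z=z$. Queries and stopping may depend on earlier labels. The conditional outcome laws are unrestricted.

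**Definition 1 (Minimax label cost).** An audit of $\mathcal F$ is $(\varepsilon,\delta)$-accurate if, for all conditional outcome laws, it stops almost surely and $\sup_{f\in\mathcal F,\,k\le L}|\widehat\theta(f,k)-\theta(f,k)|\le\varepsilon$ with probability at least $1-\delta$. The cost $m^*(\mathcal F)$ is the infimum, over such audits, of the worst-case expected number of queries.

Throughout, $L\ge2$ and $0<\varepsilon,\delta\le1/8$. Unless stated otherwise, the positive constants $c,C,\varepsilon_d$ and those implicit in $\asymp$ depend only on $d$.

## 3 RECORD AUDITS AND MINIMAX GUARANTEES

### 3.1 Records and shared estimation

In a pool with scores $Z_1,\dots,Z_L$, response $i$ is a *record* if some $w\in W$ satisfies $w\cdot Z_i>w\cdot Z_j$ for all $j<i$. A linear program tests this condition. Let $R$ be the expected number of records. The winner $I(w,k)$ among the first $k$ responses is always a record.

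**Algorithm 1** Record audit

1. Generate and score $n$ independent pools of size $L$.
2. Query the label of every record.
3. **Return**, for each $(w,k)$, the average $\widehat\theta(w,k)$ of $Y_{I(w,k)}$ over the pools.

### 3.2 Minimax label complexity

**Theorem 2 (Minimax label complexity).** *Let $P$ be tie-free. Suppose that $d\le3$ or that $P$ has a log-concave density. Then, for $\varepsilon\le\varepsilon_d$,*

$$c\,\frac{R\log(R/\delta)}{\varepsilon^2}\le m^*(\mathcal F_{\rm lin})\le C\,\frac{R\log(R/\delta)}{\varepsilon^2}.$$

*Algorithm 1 attains the upper bound.*

**Corollary 3 (Rates).** *Theorem 2 applies to each of the following laws.*

| Score law | Order of $R$ |
|---|---|
| One judge, no atoms | $\log L$ |
| Bivariate Gaussian, correlation $\rho\in(-1,1)$ | $\log L+\sqrt{1-\rho}\,(\log L)^{3/2}$ |
| Nondegenerate Gaussian | $(\log L)^{(d+1)/2}$ |
| Uniform on $[0,1]^d$ | $(\log L)^d$ |
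| Uniform on a ball, $d\ge2$ | $L^{(d-1)/(d+1)}$ |
| Uniform on the positive quarter circle | $L$ |

*In the third row, the lower constant also depends on the covariance.*

Thus a second Gaussian judge leaves the order of the cost unchanged until $\log L$ reaches about $1/(1-\rho)$.

### 3.3 Uniform upper bound

**Theorem 4 (Record upper bound).** *Let the pools be iid, with any joint law of scores and outcomes within a pool, and put $\theta(w,k)=\mathbb EY_{I(w,k)}$. With a universal $C$, Algorithm 1 has uniform error at most $\varepsilon$ with probability at least $1-\delta$ whenever*

$$n\ge C\varepsilon^{-2}\,[d\log(edR)+\log(1/\delta)].$$

*Its expected cost is $nR$ labels.*

The score law may therefore vary with the input. Winners depend only on comparisons between records, so the entropy of the family involves $R$ in place of $L$ (Appendix A.1).

### 3.4 Adaptive lower bound

A class has $N$ *private regions at level* $\gamma$ if there are disjoint sets $S_1,\dots,S_N$, ensembles $f_i$ in the class, and budgets $k_i\le L$ with $a_{f_i,k_i}(S_i)\ge\gamma$.

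**Lemma 5 (Private regions force labels).** *Suppose that $\mathcal F$ has $N$ private regions at level $\gamma$ and that $\varepsilon\le\gamma/16$. There is $c_\gamma>0$, depending only on $\gamma$, such that:*

*(a) $m^*(\mathcal F)\ge c_\gamma\varepsilon^{-2}N\log(N/\delta)$.*

*(b) If $N\ge16/\gamma$, returning a pair whose quality is within $\varepsilon$ of $\sup\theta$, with probability $1-\delta$, requires $c_\gamma\varepsilon^{-2}N\log(1/\delta)$ expected labels in the worst case.*

**Theorem 6 (Records yield private regions).** *Under the assumptions on $P$ in Theorem 2, $\mathcal F_{\rm lin}$ has at least $cR$ private regions at level $c$.*

Theorem 4, Lemma 5(a), and Theorem 6 together prove Theorem 2. The difficulty in Theorem 6 is that a kind of response may often be a record although no single ensemble selects it often. For $d\le3$, Euler's formula prevents such responses from dominating $R$. For $d=4$ they can dominate.

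**Proposition 7 (Four judges).** *For every $L$ there is a tie-free law on $\mathbb R^4$ with $R=L$ and*

$$m^*(\mathcal F_{\rm lin})\le C\varepsilon^{-4}L^{3/4}\log\frac{L}{\varepsilon\delta}.$$

Appendix B proves Theorem 6, Corollary 3, and Proposition 7.

## 4 CHOOSING AN ENSEMBLE AND A BUDGET

Given a known bounded price $\chi(w,k)$, a designer may need only one pair whose utility $\theta-\chi$ is within $\varepsilon$ of the supremum.

**Theorem 8 (Label cost of choosing).** *Suppose that $P$ has a log-concave density, or that $d=1$ and $P$ has no atoms. For every price, an adaptive procedure finds such a pair with probability $1-\delta$ using at most $C\varepsilon^{-2}R\log(1/\delta)$ labels.*

*Conversely, under the assumptions of Theorem 2, if $R\ge C$ and $\chi=0$, every such procedure needs $c\,\varepsilon^{-2}R\log(1/\delta)$ expected labels in the worst case.*

The procedure divides the pairs into $O(R)$ groups, each as cheap to audit as one mean, and then eliminates groups (Appendix C). The converse follows from Lemma 5(b) and Theorem 6. It shows that the factor $R$ must be paid even when only one decision is needed.

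## 5 AUDITING ALL MONOTONE ENSEMBLES

Monotone ensembles include minima, medians, and averages of arbitrarily recalibrated scores. Define

$$\Psi_1(\varepsilon)=\varepsilon^{-2},\qquad\Psi_2(\varepsilon)=\varepsilon^{-2}\log^{3/2}(1/\varepsilon),\qquad\Psi_d(\varepsilon)=\varepsilon^{-d}\quad(d\ge3).$$

**Theorem 9 (Monotone ensembles).** *If the $d$ scores are independent and have no atoms, then for $\varepsilon\le\varepsilon_d$,*

$$m^*(\mathcal F_{\rm mon})\asymp(\log L)^d\left[\Psi_d(\varepsilon)+\frac{\log\log L+\log(1/\delta)}{\varepsilon^2}\right].$$

*The upper bound uses nonadaptive queries. It holds whenever $P$ is the image of the uniform law on $(0,1)^d$ under a coordinatewise nondecreasing map.*

The last condition holds if each score is stochastically increasing in the preceding scores: take successive conditional quantiles. Independent judges are thus the hardest case under this form of positive dependence. The audit gives the same number of labels to each product of dyadic quantile ranges (Appendix D).

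## 6 DISCUSSION AND CONCLUSION

The factor $\log L$ in the single-judge rate is the expected number of records in a sequence. Under the assumptions of Theorem 2, the record count also determines the cost for weighted ensembles. Unlabeled scores therefore show how expensive an audit will be before any label is bought.

**Limitations and future work.** The lower bounds concern a single score law, and they need not be tight for a given mixture of input-dependent laws. Apart from Theorem 4, we do not track the dependence on $d$. The exact cost remains open for general laws with $d\ge4$ and for monotone ensembles of dependent judges. We report no experiments.

## REFERENCES

F. Afrin and I. F. Shihab. Evaluator ensembles under reward hacking: Covariance geometry and finite-search guarantees. arXiv:2608.08002, 2026.

Anonymous. Auditing best-of-k selection: Minimax label complexity of quality curves. Under review at ICLR 2027, 2026.

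I. Bárány, M. Fradelizi, X. Goaoc, A. Hubard, and G. Rote. Random polytopes and the wet part for arbitrary probability distributions. arXiv:1902.06519, 2019.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

D. Cieślak and J. Łubiński. Better policies, worse verifier audits. arXiv:2610.29029, 2026.

T. Coste, U. Anwar, R. Kirk, and D. Krueger. Reward model ensembles help mitigate overoptimization. *ICLR*, 2024.

R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

R. Fitas. The geometry of AI validation: From structural blindness to reusable audits. arXiv:2608.21496, 2026.

L. Gao, J. Schulman, and J. Hilton. Scaling laws for reward model overoptimization. *ICML*, 2023.

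B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 185, 2023.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44, 2016.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

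K. Liu et al. Which response should we label? Evaluating best-of-N across generation budgets. arXiv:2612.50684, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2, 1992.

M. Pafis. Economic cap coverings for log-concave measures. arXiv:2611.29013, 2026.

W. T. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. *Transactions of the AMS*, 307, 1988.

J. Saad-Falcon et al. Shrinking the generation-verification gap with weak verifiers. arXiv:2506.18203, 2025.

S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190, 2026.

P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6, 1986.

## A ORACLE ANALYSIS

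### A.1 Proof of Theorem 4

**1. Extract a few pools.** We follow Dudley's extraction argument. Condition on the pools, and let $\bar r$ be their average number of records. Suppose that $M\ge3$ pairs $(w,k)$ give functions $Y_{I(w,k)}$ that are pairwise more than $\eta\in(0,1]$ apart in empirical $L_2$ distance. Any two then have different winners in more than an $\eta^2$ fraction of the pools.

Call a pool *small* if it has at most $r=2\bar r/\eta^2$ records. At most an $\eta^2/2$ fraction are not small. Sample $s=\lceil4\eta^{-2}\log M\rceil$ pools with replacement. Two given pairs agree on all sampled small pools with probability at most $(1-\eta^2/2)^s\le M^{-2}$. Hence some collection of at most $s$ small pools separates all $M$ pairs.

**2. Count winners.** In this collection, the winners are determined by the position of $k$ among at most $sr$ record indices and by the signs of $h\le sr^2$ linear forms in $w$. An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $(2h+1)^d$ faces. Therefore

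$$M\le(3sr^2)^{d+1}\le(60\,\bar r^2\eta^{-6}\log M)^{d+1}.$$

Using $\log M\le2(d+1)M^{1/(2d+2)}$ gives $\log M\le Cd\log(ed\bar r/\eta)$, with $C$ universal.

**3. Integrate.** Symmetrization, Dudley's entropy integral, and Jensen's inequality with $\mathbb E\bar r=R$ give

$$\mathbb E\sup_{w,k}|\widehat\theta-\theta|\le C\sqrt{d\log(edR)/n}.$$

One pool changes the supremum by at most $1/n$. McDiarmid's inequality completes the proof. □

### A.2 Proof of Lemma 5

Put $\Delta=4\varepsilon/\gamma\le1/4$. Bernoulli laws with means in $\{1/2,1/2\pm\Delta\}$ have divergence at most $16\Delta^2$. Suppose that two such instances differ only on $S_j$, and let $N_j$ count the queries there. Change of measure at a stopping time (Kaufmann et al., 2016, Lemma 1) gives, for every event $E$ determined by the transcript,

$$16\Delta^2\,\mathbb EN_j\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2.\tag{A.1}$$

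**1. Thin the regions.** Write $a_i=a_{f_i,k_i}$, and keep each index independently with probability $\gamma/4$. Given that $i$ is kept, Markov's inequality shows that $a_i$ puts mass at most $\gamma/2$ on the other kept regions with probability at least $1/2$. So there is a set of $J\ge\gamma N/8$ indices within which $\sum_{j\ne i}a_i(S_j)\le\gamma/2$ for every $i$.

**2. Recover signs.** For $\sigma\in\{\pm1\}^J$, use mean $1/2+\Delta\sigma_j$ on $S_j$ and $1/2$ elsewhere. Then $\sigma_i[\theta(f_i,k_i)-1/2]\ge2\varepsilon$. An accurate audit therefore recovers $\sigma$ with probability at least $1-\delta$.

Let $\sigma^j$ be $\sigma$ with sign $j$ flipped, and let $p_j=\mathbb P_\sigma(\widehat\sigma=\sigma^j)$. These events are disjoint, so $\sum_jp_j\le\delta$. By (A.1) and Jensen's inequality,

$$16\Delta^2\sum_j\mathbb E_{\sigma^j}N_j\ge J\big[\tfrac78\log(J/\delta)-\log2\big]\ge\tfrac12J\log(J/\delta).$$

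Averaging over uniform $\sigma$ turns the sum on the left into the average expected number of queries in the regions. This proves (a).

**3. Choosing.** Let instance $0$ have mean $1/2$ everywhere, and let instance $i\le N$ raise the mean on $S_i$ by $\Delta$. Let $E_i$ be the event that the returned pair puts selection mass at least $\gamma/2$ on $S_i$. Success on instance $i$ requires $E_i$. At most $2/\gamma$ of these events occur together, so at least $N-8/\gamma\ge N/2$ indices have $\mathbb P_0(E_i)\le1/4$. For each of them, (A.1) applied to $E_i^c$ gives

$$16\Delta^2\,\mathbb E_0N_i\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac5{12}\log(1/\delta).$$

Summing proves (b). □

## B GEOMETRY OF RECORDS

### B.1 Records and depth

Let $u_w(z)=P(w\cdot Z\ge w\cdot z)$. Because $P$ is tie-free, $u$ is jointly continuous and $u_w(Z)$ is uniform. For $0<t<1$, the *cap* $H(w,t)=\{u_w\le t\}$ is a closed halfspace of mass $t$. For $t\ge1$ this set is $\mathbb R^d$. The selection density satisfies

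$$a_{w,k}=k(1-u_w)^{k-1}\ge k/e\quad\text{on }H(w,1/k).\tag{B.1}$$

Let $\mathcal K=\{1,2,4,\dots\}\cap[1,L]$, and define

$$D(z)=\min_{w\in W}u_w(z),\qquad\Omega_k=\{D\le1/k\}=\bigcup_wH(w,1/k),\qquad B=\sum_{k\in\mathcal K}kP(\Omega_k).$$

The next statement is a case of the sampling lemma of Gärtner & Welzl (2001).

**Lemma B.1.** *Fix $z$, and draw $Z_1,\dots,Z_s$ iid from any law $Q$, where $s\ge1$. Maximize $w\cdot z-h$ over*

$$\Pi=\{(w,h)\in W\times\mathbb R:\ h\ge w\cdot Z_i\text{ for all }i\},$$

*breaking ties lexicographically. The optimum $(w^*,h^*)$ is a vertex, and $G_z=\{x:w^*\cdot x>h^*\}$ satisfies $\mathbb EQ(G_z)\le d/(s+1)$. If some $w$ ranks $z$ strictly above every $Z_i$, then $z\in G_z$.*

*Proof.* The first and last claims follow from the definition. Add a sample $Z_{s+1}$. The points of $W\times\mathbb R$ that are lexicographically better than the new optimum form a convex set, which misses the intersection of the $s+1$ constraints. By Helly's theorem in dimension $d$, it misses the intersection of some $d$ or fewer of them. Removing any other constraint leaves the optimum unchanged. If $Z_{s+1}\in G_z$, removing the last constraint does change it. By exchangeability, this has probability at most $d/(s+1)$. □

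**Lemma B.2.** $R\asymp B\asymp\mathbb E\min\{L,1/D(Z)\}$.

*Proof.* The second comparison follows by summing a geometric series at each $z$. The first uses a depth estimate like that of Hayakawa et al. (2023). Let $\pi_s(z)$ be the probability that some $w$ ranks $z$ strictly above $s$ draws from $P$. Then $R=\mathbb E\sum_{s=0}^{L-1}\pi_s(Z)$.

Put $t=D(z)$. The minimizing $w$ gives $\pi_s\ge(1-t)^s$. If $z\in G_z$, then $P(G_z)\ge t$, so Lemma B.1 gives $t\pi_s\le d/(s+1)$. For $t>0$ and $s_0=\lceil2d/t\rceil$, independent blocks yield $\pi_{js_0}\le2^{-j}$. Hence

$$\tfrac12\min\{L,1/t\}\le\sum_{s<L}\pi_s(z)\le6d\min\{L,1/t\}.\qquad\square$$

### B.2 Proof of Theorem 6 for at most three judges

**1. Choose regions greedily.** Process $k\in\mathcal K$ in decreasing order. While some $H(w,1/k)$ has at least half its mass outside the regions chosen so far, take that outside part as a new region. The process ends with $N\ge1$ regions, which are private at level $1/(2e)$ by (B.1).

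Let $U_k$ be the union of the regions after stage $k$. Every $H(w,1/k)$ has more than half its mass in $U_k$. A region chosen at stage $k_i$ has mass at most $1/k_i$, so

$$\sum_{k\in\mathcal K}kP(U_k)\le\sum_{i=1}^N\ \sum_{k\in\mathcal K,\,k\le k_i}\frac{k}{k_i}\le2N.\tag{B.2}$$

**2. Build a random cover.** Fix $k\in\mathcal K$, and put $p=P(U_k)\ge1/(2k)$. Draw $s=\lceil24kp\rceil\le26kp$ points from $Q=P(\cdot\mid U_k)$. The polyhedron $\Pi$ has dimension at most three and at most $s+3$ facets. By Euler's formula, it has at most $2(s+3)\le64kp$ vertices.

Each vertex $(w,h)$ defines a halfspace $\{x:w\cdot x>h\}$. Let $V$ be the union of those halfspaces whose $P$-mass is below $1/k$. Then $P(V)\le64p$ for every sample.

**3. Cover each shallow point.** Fix $z\in\Omega_{128k}$ and a cap of mass $1/(128k)$ that contains it. The sample meets this cap with probability at most $s/(128kp)<1/4$. If it does not, then $z\in G_z$.

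By Lemma B.1 and Markov's inequality, $Q(G_z)<1/(2kp)$ with probability at least $3/4$. In that case $P(G_z\cap U_k)<1/(2k)$. This forces $P(G_z)<1/k$, since otherwise $G_z$ would contain $H(w^*,1/k)$ up to a null set, contradicting Step 1.

Thus $z\in V$ with probability at least $1/2$. Integrating over $z$ gives $P(\Omega_{128k})\le128P(U_k)$. With (B.2), we obtain $B\le127+2\cdot128^2N$. Lemma B.2 now gives $N\ge cR$. □

### B.3 Proof of Theorem 6 for log-concave scores

We use the following standard bounds (Lovász & Vempala, 2007; Kim & Samworth, 2016). There are $r\in(0,1]$ and $\Lambda\ge1$, depending only on $d$, such that every log-concave density $g$ with mean zero and identity covariance satisfies

$$g(x)\ge1/\Lambda\ \text{ for }|x|\le2r,\qquad g(x)\le\Lambda e^{-|x|/\Lambda}\ \text{ for all }x.\tag{B.3}$$

Let $p$ be the density of $P$. In this subsection, caps have mass below one. For a cap $H$, the conditional law $P_H$ is log-concave. Write $m_H$ and $\Sigma_H$ for its mean and covariance, and $|v|_H=|\Sigma_H^{-1/2}v|$. The *coordinates of $H$* are $\Sigma_H^{-1/2}(z-m_H)$.

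The *core* of $H$ is $\{z:|z-m_H|_H<r\}$. By (B.3), it lies in $H$ and has $P_H$-mass at least $c$. For affine $\ell$, put $\|\ell\|_H^2=\int\ell^2dP_H$. Two caps are *$K$-close* if their masses, and also their norms $\|\cdot\|_H$, agree within a factor $K$.

**Lemma B.3.** *(a) Caps whose cores meet are $C$-close. (b) For $t<1/2$, $H(w,t)$ and $H(w,2t)$ are $C$-close. (c) All caps that are $K$-close to $H$ lie in one set of mass at most $(CK)^CP(H)$.*

*Proof.* **(a)** Let $x$ lie in the cores of $H$ and $H'$, and let $|v|_H\le r$. By (B.3) for $H$, $p(x\pm v)\ge\Lambda^{-2}p(x)$. One of these two points, say $y$, lies in the halfspace $H'$. By (B.3) for $H'$,

$$p(y)\le\Lambda^2p(x)\exp\big(-|y-m_{H'}|_{H'}/\Lambda\big).$$

Hence $|v|_{H'}\le4\Lambda\log\Lambda+r$. By symmetry, $|\cdot|_H\asymp|\cdot|_{H'}$, and so $|m_H-m_{H'}|_H\le C$. These two facts give $\|\cdot\|_H\asymp\|\cdot\|_{H'}$. Finally, $P(H)\asymp p(x)\sqrt{\det\Sigma_H}\asymp P(H')$.

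**(b)** Call the caps $H\subset H'$. Since $P_H\le2P_{H'}$, we have $\|\ell\|_H\le\sqrt2\|\ell\|_{H'}$. For the converse, write $\ell=\alpha+v\cdot x$ in the coordinates of $H'$, with $\alpha^2+|v|^2=1$. For small $c$, we have $P_{H'}(|\ell|\le c)\le1/4$. This follows from the upper bound in (B.3) if $|v|\ge1/8$, and from Chebyshev's inequality otherwise. Thus $P_H(|\ell|>c)\ge1/2$.

**(c)** Write each $K$-close cap as $H'=\{\ell_{H'}\ge0\}$, with $\ell_{H'}(m_{H'})=1$. Nonnegativity on the core gives $\|\ell_{H'}\|_{H'}\le C$, so $\|\ell_{H'}\|_H\le CK$. Choose $b\ge1$ with $\Lambda e^{-b/\Lambda}\le1/(e\Lambda)$, and put $\eta=1/(4b)$.

Take a maximal $(\eta/K)$-separated subset of these functions in $\|\cdot\|_H$. By a volume bound, it corresponds to at most $(CK^2)^{d+1}$ caps $H_j$. Each $H'$ satisfies $\|\ell_{H'}-\ell_{H_j}\|_{H_j}\le\eta$ for some $j$. In the coordinates of $H_j$, it therefore lies in

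$$\Gamma_j=\{x:\ell_{H_j}(x)\ge-\eta(1+|x|)\}.$$

It suffices to show that $P(\Gamma_j)\le CP(H_j)$. Let $g$ be the density of $P/P(H_j)$ in these coordinates. It obeys (B.3) on $H_j$ and is log-concave on all of $\mathbb R^d$, so

$$g(x)\le g(0)\,[g(\lambda x)/g(0)]^{1/\lambda}\qquad(0<\lambda\le1).$$

If $|x|\le2b$, take $\lambda=r/b$ to get $g(x)\le C$. If $x\in\Gamma_j$ and $|x|>2b$, take $\lambda=b/|x|$. Then $\ell_{H_j}(\lambda x)\ge1-\lambda-\eta(\lambda+b)\ge0$, so $\lambda x\in H_j$ and $g(\lambda x)\le g(0)/e$. This gives $g(x)\le\Lambda e^{-|x|/b}$. Integration proves the claim. □

Among the caps $H(w,1/k)$ with $k\in\mathcal K\setminus\{1\}$, choose a maximal family with disjoint cores. By (B.1), its $N$ cores are private regions at level $c$. Each core contributes at least $c$ to $B$, so $N\le CB$.

By maximality and (a), every cap in the collection is $C$-close to a chosen cap $H$. The caps close to $H$ involve at most $C$ values of $k$, each at most $C/P(H)$. By (c), their union has mass at most $CP(H)$. Hence $B\le1+CN$, and $N\asymp R$. □

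### B.4 Proof of Corollary 3

Apply Lemma B.2. For one judge, $D(Z)$ is uniform.

For Gaussian scores, whiten to a standard Gaussian $X$. The weights then generate a cone with nonempty interior. We have $D\ge\bar\Phi(|X|)$, with equality on the cone, where the Gaussian tail is $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$. Polar integration gives $\mathbb E\min\{L,1/\bar\Phi(|X|)\}\asymp(\log L)^{(d+1)/2}$. For $d=2$, the cone has angle $\arccos\rho\asymp\sqrt{1-\rho}$. Outside it, one of the two judges attains $D$, so that region contributes $O(\log L)$. One judge alone already gives $R\ge\log L$.

For the cube, put $v_i=1-z_i$. Then $\prod_iv_i\le D(z)\le(d^d/d!)\prod_iv_i$, where the upper bound uses $w_i\propto1/v_i$. For the unit ball, $D(z)\ge c(1-|z|)^{(d+1)/2}$, with a matching upper bound in the positive orthant. Integration gives both rates. On the quarter circle, $w\propto z$ makes $z$ a record almost surely. □

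### B.5 Proof of Proposition 7

**1. Construction.** Identify $W$ with a tetrahedron of points $(x,y,u)$ containing $[0,1]^2\times[-1,1]$. Score vectors are then affine functions on this tetrahedron. For independent uniform $\xi,\zeta\in[0,1]$, put

$$\alpha(\xi)=2x\xi-\xi^2+u,\qquad\beta(\zeta)=2y\zeta-\zeta^2-u.$$

Let $P_1$ be the equal mixture of the laws of $\alpha$ and $\beta$, and let $P_2$ be the law of $(\alpha+\beta)/2$. Take $P=\kappa P_1+(1-\kappa)P_2$ with $\kappa=L^{-1/4}$. This law is tie-free. At $(x,y,u)=(\xi,\zeta,(\zeta^2-\xi^2)/2)$, a response with parameters $(\xi,\zeta)$ attains the largest possible score, and almost surely no other response does. Thus $R=L$.

**2. Small caps contain little of $P_2$.** Fix weights and $H=\{w\cdot z\ge h\}$. By symmetry, suppose that $\max\alpha\ge\max\beta$, and put $g=\max\alpha-h$. If $g\le0$, then $P_2(H)=0$. Otherwise let $q=\mathbb P(\alpha\ge h)\le2P_1(H)$. Since $\alpha$ is $C$-Lipschitz, $q\ge c\min\{g,1\}$.

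A draw from $P_2$ lies in $H$ only if both $\alpha$ and $\beta$ are within $2g$ of their maxima. The first event has probability at most $2q$, by concavity. The second has probability at most $\min\{1,2\sqrt{2g}\}$, by strong concavity. Therefore

$$P_2(H)\le Cq^{3/2}\le C(P(H)/\kappa)^{3/2}.$$

In particular, $P_2(H)\le\varepsilon P(H)$ whenever $P(H)\le t_0=c\varepsilon^2\kappa^3$.

**3. Audit.** For a $[0,1]$-valued class of bounded pseudo-dimension, $C\varepsilon^{-2}t^{-1}\log(1/(t\delta))$ iid samples estimate every mean $m$ within $\varepsilon(m+t)$, with probability $1-\delta/2$ (Li et al., 2001). Apply this to $Y\mathbf 1_H(Z)$ under $P_1$ with $t=1/(\kappa L)$, and under $P_2$ with $t=t_0$. Replace the second estimate by zero when $P(H)\le t_0$. The combined error in $\nu(H)$ is at most $3\varepsilon[P(H)+1/L]$. Apply (2) and rescale $\varepsilon$. □

## C PROOF OF THE UPPER BOUND IN THEOREM 8

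For $d=1$, the quantile transform makes $P$ uniform. We may therefore assume a log-concave density.

**1. Form groups.** For $k\ge2$, let $\bar k$ be the largest power of two not exceeding $k$. Assign $(w,k)$ to a chosen cap of Appendix B.3 whose core meets that of $H(w,1/\bar k)$. The pairs with $k=1$ form one more group, and they share a single mean. There are $O(R)$ groups.

**2. Audit one group.** Let its chosen cap have mass $t$, so its members have $k\asymp1/t$. By Lemma B.3, for each $j\ge0$ their sets $H(w,2^j/\bar k)$ lie in one set $U_j$ of mass at most $C^{j+1}t$. This also holds when some $2^j/\bar k\ge1$, with $U_j=\mathbb R^d$.

For each of $T$ queries, choose $j$ with probability $2^{-j-1}$ and draw a score from $P(\cdot\mid U_j)$. Importance weighting the queries with index $j$ estimates $\nu(H)$ without bias for every $H\subset U_j$. Halfspaces have VC dimension $d+1$. Hence the largest error $e_j$ over halfspaces in $U_j$ satisfies

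$$\mathbb Ee_j\le C2^jP(U_j)/\sqrt T\le C^{j+1}t/\sqrt T.$$

Substitute these estimates into

$$\theta(w,k)=\int_0^1k(k-1)(1-s)^{k-2}\,\nu(H(w,s))\,ds,$$

using at each $s$ the least $j\ge0$ with $s\le2^j/\bar k$. The total weight on index $j$ is at most $2k\exp(-2^{j-2})$. The expected maximum error in the group is thus at most

$$Ct^{-1}\sum_j\exp(-2^{j-2})\,\mathbb Ee_j\le C/\sqrt T.$$

Markov's inequality and coordinatewise medians of independent repetitions give uniform error $\eta$, with failure probability $\beta$, from $C\eta^{-2}\log(e/\beta)$ labels.

**3. Eliminate groups.** We use median elimination (Even-Dar et al., 2006). The value of a group is the supremum of its utilities. In round $i\ge1$, audit each surviving group with $\eta_i=(3/4)^i\varepsilon/16$ and $\beta_i=2^{-i}\delta/6$. Keep the half with the highest estimated values, rounding up.

With probability at least $1-3\beta_i$, the audit of the best group succeeds and fewer than half of all the audits fail. The best surviving value then drops by at most $2\eta_i$. Over all rounds, the loss is at most $3\varepsilon/8$ with probability $1-\delta/2$. Audit the last group with error $\varepsilon/4$ and failure probability $\delta/2$, and maximize its estimated utility to within $\varepsilon/8$. The total cost is at most

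$$CR\varepsilon^{-2}\sum_{i\ge1}(8/9)^i\,[i+\log(1/\delta)]\le CR\varepsilon^{-2}\log(1/\delta).\qquad\square$$

## D PROOF OF THEOREM 9

A monotone ensemble composed with a nondecreasing map is monotone, so the upper bound reduces to uniform scores. For independent scores without atoms, the marginal distribution functions reduce the lower bound to the same case. Reflect the cube, so that the level sets in (2) become *lower sets* of $(0,1]^d$. Write $|A|$ for volume.

### D.1 Signed sums over lower sets

For iid uniform points $X_i$ and independent uniform signs $\sigma_i$, define

$$\rho_d(n)=\mathbb E\sup_{A\text{ lower}}\Big|\frac1n\sum_{i\le n}\sigma_i\mathbf 1_A(X_i)\Big|.$$

For $n\ge2$,

$$\rho_1(n)\le Cn^{-1/2},\qquad\rho_2(n)\asymp n^{-1/2}\log^{3/4}n,\qquad\rho_d(n)\le Cn^{-1/d}\quad(d\ge3).\tag{D.1}$$

The first bound is Doob's inequality. For the second, the up-right matching theorem states that a maximum matching of minus points to plus points above and to their right leaves $\Theta(\sqrt n\log^{3/4}n)$ points unmatched in expectation (Shor, 1986; Rhee & Talagrand, 1988; Leighton & Shor, 1989). The deficiency form of Hall's theorem converts this to the stated form.

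The third bound is classical (Dudley, 1999), and we recall its proof. For $d\ge2$, the grid $[m]^d$ has at most $4^{m^{d-1}}$ lower sets, because each planar slice is described by a lattice path. Divide the cube into $m^d$ cells. A lower set $A$ *cuts* a cell if it meets the cell without containing it. It cuts at most one cell on each diagonal, so the cut cells have total volume at most $d/m$. They form a difference of two grid lower sets.

Approximate $A$ from inside on grids with $m=1,2,4,\dots\le n^{1/d}$. Bernstein's inequality bounds the expected largest contribution of the increment at level $m$ by $C(\sqrt{m^{d-2}/n}+m^{d-1}/n)$. It bounds the expected largest fraction of points in the final cut cells by $C(1/m+m^{d-1}/n)$. For $d\ge3$, these terms sum to $O(n^{-1/d})$.

For $x\in\mathbb R^{[m]^d}$, define $\|x\|=\max_G|\sum_{v\in G}x_v|$ over grid lower sets $G$. Put $h_2(m)=m\log^{3/4}m$, and $h_d(m)=m^{d-1}$ for $d\ge3$. The next lemma handles whichever cells an adaptive audit leaves unqueried.

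**Lemma D.1.** *Let $d\ge2$ and $m\ge C$, and let $S$ contain at least half of $[m]^d$. For independent uniform signs, $\mathbb P\{\|\sigma\mathbf 1_S\|\ge c\,h_d(m)\}\ge1/2$.*

*Proof.* **1. The full grid, $d\ge3$.** Some set of constant coordinate sum is an antichain with at least $m^{d-1}/d$ cells. Its positive cells form a difference of two nested lower sets. Hence $\mathbb E\|\sigma\|\ge ch_d(m)$.

**2. The full grid, $d=2$.** Let $X^\lambda$ be the vector of signed cell counts of a Poisson process with $\lambda$ expected points per cell and uniform signs. For fixed $\lambda\le1$ and large $m$, (D.1) gives $\mathbb E\|X^\lambda\|\le C\sqrt\lambda\,h_2(m)$. There are at most $16^m$ possible sets of cut cells, each with at most $2m$ cells. The expected largest number of points in such a set is $O(m)$. So (D.1) also gives $\mathbb E\|X^1\|\ge ch_2(m)$ for large $m$.

Put $b=\lceil2e/\lambda\rceil$. For each cell $v$ and integer $j\ge1$,

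$$\mathbb P(|X^1_v|\ge b+2j-1)\le\frac1{(b+2j-1)!}\le\frac1{j!\,b^j}\le e^{-\lambda}\frac{(\lambda/2)^j}{j!}\le\mathbb P(|X_v^\lambda|\ge j).$$

Thus $|X_v^1|$ is stochastically dominated by $b+2|X_v^\lambda|$. The coordinates are independent and symmetric, so the contraction principle gives $\mathbb E\|X^1\|\le b\,\mathbb E\|\sigma\|+2\,\mathbb E\|X^\lambda\|$. A small constant $\lambda$ yields $\mathbb E\|\sigma\|\ge ch_2(m)$.

**3. Arbitrary $S$.** A cyclic shift cuts the grid into at most $2^d$ boxes and translates each. It maps a lower set to at most $2^d$ disjoint order-convex sets, and each of these is a difference of two nested lower sets. A shift therefore increases $\|\cdot\|$ by a factor of at most $2^{d+1}$. The average of $\mathbf 1_{S+v}$ over all shifts $v$ is a constant of at least $1/2$. By convexity,

$$\tfrac12\mathbb E\|\sigma\|\le m^{-d}\sum_v\mathbb E\|\sigma\mathbf 1_{S+v}\|\le2^{d+1}\,\mathbb E\|\sigma\mathbf 1_S\|.$$

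The Efron–Stein inequality bounds the variance of $\|\sigma\mathbf 1_S\|$ by $m^d=o(h_d(m)^2)$. Chebyshev's inequality finishes the proof. □

### D.2 Upper bound

Put $J=\lceil\log_2L\rceil$. Partition each axis into $(0,2^{-J}]$ and the intervals $(2^{-j-1},2^{-j}]$ for $0\le j<J$. Query $n$ uniform points in each of the $(J+1)^d$ product boxes $E$, and estimate $\nu(A\cap E)/|E|$ by the sample mean of $Y\mathbf 1_A$. By symmetrization, contraction, and McDiarmid's inequality, with probability $1-\delta$ the errors over all boxes and lower sets are at most

$$\eta=C\rho_d(n)+\sqrt{\log((J+1)^d/\delta)/n}.$$

The boxes that use the interval $(0,2^{-J}]$ have total volume at most $d/L$. If a lower set $A$ meets any other box $E$, it contains the scaled box $E/2$. These scaled boxes are disjoint, and boxes that miss $A$ contribute no error. Therefore

$$|\widehat\nu(A)-\nu(A)|\le\eta\,(2^d|A|+d/L).$$

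By (2) and (D.1), it suffices to take $n=\lceil C\Psi_d(\varepsilon)+C\varepsilon^{-2}\log((J+1)/\delta)\rceil$. □

### D.3 Adaptive lower bound

**1. The confidence term.** For nonnegative integer vectors $j$ with $k_j=2^{j_1+\dots+j_d}\le L$, let

$$E_j=\prod_i(2^{-j_i-1},2^{-j_i}],\qquad A_j=\prod_i(0,2^{-j_i}].$$

There are $N\asymp(\log L)^d$ such vectors, and $N\ge2$. At budget $k_j$, the ensemble $\mathbf 1_{A_j}$ selects a point of $A_j$ with probability at least $1/2$, and that point is then uniform on $A_j$. So the $E_j$ are private regions at level $2^{-d-1}$. Lemma 5(a) gives the second term of the theorem, which suffices for $d=1$.

**2. An audit estimates lower sets.** Let $d\ge2$, $j\ne0$, and $k=k_j$. For a lower set $A\subset A_j$ of volume $t>0$, the selection density of $\mathbf 1_A$ is $[1-(1-t)^k]/t$ on $A$ and $(1-t)^{k-1}$ elsewhere. Thus

$$\theta(\mathbf 1_A,k)=(1-t)^{k-1}\theta(\mathbf 1_A,1)+\frac{1-(1-t)^{k-1}}t\,\nu(A).$$

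The last coefficient is at least $k/2$, because $t\le1/k$ and $k\ge2$. On its accuracy event, an audit therefore determines every such $\nu(A)$ within $4\varepsilon/k$.

Let $G$ be a lower subset of $E_j$, and let $A$ be its lower closure in the cube. Then $G=A\setminus(A\setminus E_j)$, and $A\setminus E_j$ is also a lower set. So the audit determines every $\nu(G)$ within $2^{d+3}\varepsilon|E_j|$.

**3. Hide signs.** Divide each $E_j$ with $j\ne0$ into $m^d$ equal cells. Give cell $v$ the deterministic outcome $(1+\sigma_v)/2$, with independent uniform signs, and use outcome $1/2$ elsewhere. By Step 2, an accurate audit estimates all sums of signs over grid lower sets of $E_j$ within $2^{d+4}\varepsilon m^d$. For small $\varepsilon$, we can choose $m\ge C$ with $m^d\asymp\Psi_d(\varepsilon)$ so that this error is below the threshold $ch_d(m)$ of Lemma D.1.

Suppose that some $E_j$ receives at most $m^d/8$ expected queries under this prior. With probability at least $3/4$, its set $S$ of unqueried cells contains at least half its cells. Given the stopped transcript, the signs on $S$ remain independent and uniform. Whenever $\|\sigma\mathbf 1_S\|\ge ch_d(m)$, the estimates cannot be accurate both for these signs and for their negatives on $S$. The failure probability is then at least $\frac34\cdot\frac12\cdot\frac12>\delta$, a contradiction.

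Each of the $N-1$ boxes thus receives more than $m^d/8$ expected queries. The total is at least $c(\log L)^d\,\Psi_d(\varepsilon)$. Together with Step 1, this proves the lower bound. □
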